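# Computing Fair and Efficient Allocations Under Matroid Constraints and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of fair and efficient allocations of indivisible items when every bundle must be independent in a given set system. For additive valuations, an allocation of maximum Nash social welfare (Max-NSW) is Pareto optimal (PO), and under matroid constraints it is $1/2$-envy-free up to one item ($1/2$-EF1). Wang, Chen and Nong asked for efficient algorithms with guarantees of this kind. We show that exact efficiency is intractable: for every fixed $\alpha\in(0,1/2]$, finding an $\alpha$-EF1 and PO allocation is NP-hard, even under partition matroids of rank two. We then give two polynomial-time auctions for matroid constraints. The first returns a $1/(2+\varepsilon)$-EF1 allocation whose Nash social welfare is within a factor $2+\varepsilon$ of the maximum. It also applies to arbitrary monotone submodular valuations without constraints, where the best earlier ratio known to us is $3.56+\varepsilon$. The second returns an $\Omega(\varepsilon^2)$-EF1 allocation that is $(1-\varepsilon)$-PO even against lotteries, and it extends to gross substitutes valuations. With this efficiency guarantee, the fairness factor cannot exceed $O(\varepsilon)$. Finally, for additive valuations under any independence system with a $\rho$-approximation algorithm for maximum-weight independent sets, we compute a $1/(4+\varepsilon)$-EF1 allocation with an $\Omega(\rho)$ fraction of the maximum Nash social welfare.

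## 1 Introduction

An allocation of indivisible items is usually judged by its fairness and its efficiency. The standard fairness notion is envy-freeness up to one item (EF1), which can be achieved in polynomial time for all monotone valuations [21]. The standard efficiency notion is Pareto optimality (PO). For additive valuations, an allocation maximizing the Nash social welfare (Max-NSW) has both properties [5]. Maximizing this objective is APX-hard [19], but an EF1 and PO allocation can be found in pseudopolynomial time by market methods [1].

In many applications an agent may receive only certain bundles. Quotas, budgets and conflicts are all described by an independence system, that is, a family of sets closed under taking subsets. Matroids are the best-behaved such families. Wang, Chen and Nong [26] proved that, for additive valuations, Max-NSW allocations are $1/2$-EF1 under matroids and $1/4$-EF1 under arbitrary independence systems. The matroid result was also obtained by Cookson, Ebadian and Shah [8].

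These theorems rest on an intractable optimization problem, and [26] closes by asking for efficient algorithms that compute approximately EF1 and PO allocations under such constraints. In this paper we show that no such algorithm exists if PO is required exactly, unless P = NP. We then give ascending auctions that achieve approximate efficiency.

### 1.1 Our Contribution

Table 1 lists our results. We measure efficiency by the fraction of the maximum Nash social welfare attained, and by approximate PO. The notion fPO strengthens PO by also allowing lotteries as improvements.

**Matroid Constraints. (Section 3)** We first prove that finding an $\alpha$-EF1 and PO allocation is NP-hard for every fixed $\alpha\in(0,1/2]$, although one always exists. The reduction uses two categories of capacity one and four fixed item values, so it also excludes pseudopolynomial algorithms.

Our first algorithm recovers the fairness factor $1/2$ of Max-NSW, together with half of its welfare, up to $\varepsilon$. It uses only value queries and submodularity. It is therefore a deterministic $(2+\varepsilon)$-approximation of the Nash social welfare for all monotone submodular valuations.

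Our second algorithm brings the efficiency factor arbitrarily close to one. It computes an $\varepsilon^2/500$-EF1 and $(1-\varepsilon)$-fPO allocation. An instance with four agents shows that the fairness factor must vanish at least linearly with $\varepsilon$. We do not determine the exact exponent.

**Beyond Matroid Constraints. (Section 4)** For additive valuations, we turn any $\rho$-approximation algorithm for maximum-weight independent sets into an algorithm for $1/(4+\varepsilon)$-EF1 and $\rho/80$-Max-NSW allocations. For $p$-extendible systems the welfare factor is $1/(80p)$.

**Table 1.** Main results. "Poly" means computable in polynomial time.

| Constraints | Valuations | EF1 factor | Efficiency | Result |
|---|---|---|---|---|
| Partition matroids | additive | fixed $\alpha\in(0,\frac12]$ | PO | NP-hard (Theorem 1) |
| Matroids | additive | $\frac1{2+\varepsilon}$ | $\frac1{2+\varepsilon}$-Max-NSW, $\frac1{2+\varepsilon}$-fPO | Poly (Corollary 1) |
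| None | submodular | $\frac1{2+\varepsilon}$ | $\frac1{2+\varepsilon}$-Max-NSW, $\frac1{2+\varepsilon}$-fPO | Poly (Theorem 2) |
| Partition matroids | additive | above $40\varepsilon$, for $\varepsilon\le\frac1{120}$ | $(1-\varepsilon)$-fPO | May not exist (Lemma 6) |
| Matroids | additive | $\varepsilon^2/500$ | $(1-\varepsilon)$-fPO | Poly (Corollary 2) |
| None | gross substitutes | $\varepsilon^2/500$ | $(1-\varepsilon)$-fPO | Poly (Theorem 3) |
| Independence systems with a $\rho$-oracle | additive | $\frac1{4+\varepsilon}$ | $\frac\rho{80}$-Max-NSW, $\frac\rho{80}$-PO | Poly (Theorem 4) |

### 1.2 Related Work

The Nash social welfare has been studied extensively without constraints. Barman et al. [1] obtained a ratio of $e^{1/e}+\varepsilon$ for additive valuations, and Chaudhury et al. [7] extended it to a class of concave valuations. Garg et al. [14] gave a constant ratio for Rado valuations, which include those induced by matroid constraints. For submodular valuations, Li and Vondrák [20] gave the first constant ratio. Garg et al. [13] reduced it to $4+\varepsilon$, and Bei et al. [3] to $3.56+\varepsilon$. The last result also covers weighted agents, which ours does not. A ratio below $e/(e-1)$ is NP-hard [15]. For subadditive valuations, Dobzinski et al. [9] obtained a constant ratio with demand queries, and Barman and Suzuki [2] showed that EF1 is compatible with half of the maximum Nash social welfare.

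Under constraints, Biswas and Barman [4] computed EF1 allocations for partition matroids. Polynomial-time algorithms with exact efficiency are known in special cases, such as two agents with category constraints [25] and balanced allocations with restricted valuations [17]. Wu et al. [27] proved that Max-NSW is $1/4$-EF1 under budgets. Exact EF1 and PO are incompatible for submodular valuations [6, 22]. Mackenzie and Suzuki [22] also showed that exact EF1 and fPO are incompatible for weighted matroid rank valuations. Lemma 6 extends this to every positive EF1 factor, with one common partition matroid.

Our algorithms build on several known ideas. Balancing the prices of bundles up to one item, and reading a bound on the Nash social welfare from the prices, are due to [1]. Ascending auctions for gross substitutes go back to Kelso and Crawford [18]. Auctions that attain half of the utilitarian optimum through marginal or supporting prices appear in [10, 11]. What we add is the way the agents' weights change during the auction, and the accounting for the items they release.

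## 2 Preliminaries

An instance has a set $N$ of $n$ agents and a set $M$ of $m$ items. Each valuation $v_i$ is monotone, subadditive and integer-valued, with $v_i(\emptyset)=0$ and $v_i(M)\le V$. We write $S+g$ and $S-g$ for adding and removing an item, and $v_i(g\mid S)=v_i(S+g)-v_i(S)$. For a vector $\pi$ indexed by items, $\pi(S)=\sum_{g\in S}\pi_g$. Throughout, $\varepsilon\in(0,1)$ is rational. *Polynomial time* means time and number of oracle calls polynomial in $n$, $m$, $\log V$ and $1/\varepsilon$.

### 2.1 Independence Systems and Matroids

**Definition 1 (Independence System, Matroid).** A pair $(M,\mathcal F)$ is an *independence system* if $\mathcal F\subseteq 2^M$ is nonempty and closed under taking subsets. It is a *matroid* if, for all $C,D\in\mathcal F$ with $|C|<|D|$, some $g\in D\setminus C$ has $C+g\in\mathcal F$. In a *partition matroid* the items are divided into categories, and a set is independent if it respects the capacity of each category.

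We assume that every singleton is independent, since other items can be deleted.

**Definition 2 (Submodular, Gross Substitutes).** A valuation $v$ is *submodular* if $v(g\mid S)\ge v(g\mid T)$ whenever $S\subseteq T$ and $g\notin T$. It is *gross substitutes* if, for all $S,T$ and $g\in S\setminus T$, there is $H\subseteq T\setminus S$ with $|H|\le1$ and
$$v(S)+v(T)\le v((S-g)\cup H)+v((T+g)\setminus H).$$

This exchange property is equivalent to the condition of Kelso and Crawford [12], and it implies submodularity [23]. If $v_i$ is additive and $(M,\mathcal F)$ is a matroid, then
$$\hat v_i(S)=\max\{v_i(T):T\subseteq S,\ T\in\mathcal F\}\tag{1}$$
is gross substitutes [24], and the greedy algorithm evaluates it using an independence oracle.

Given a weight $w\ge0$ and prices $q$, a set is *demanded* if it maximizes $w\,v(S)-q(S)$. For gross substitutes, a demanded set can be found greedily with value queries [23].

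**Lemma 1.** *Let $v$ be gross substitutes and let $S$ be demanded.*

*(a) Every $X\subseteq S$ satisfies $w\,v(X)\ge q(X)$.*

*(b) Suppose the price of one item $g$ rises. If $g\notin S$, then $S$ stays demanded. Otherwise, one of $S$, $S-g$ and the sets $S-g+h$ is demanded.*

*Proof.* (a) We have $w\,v(X)\ge w\,(v(S)-v(S\setminus X))\ge q(X)$.

(b) The case $g\notin S$ is clear. Let $g\in S$, let $f=wv-q$ at the old prices, and let $T$ maximize $f$ among the sets avoiding $g$. The exchange property gives $S'=(S-g)\cup H$ and a set $T'$ with $f(S')+f(T')\ge f(S)+f(T)$. Since $f(T')\le f(S)$, we get $f(S')\ge f(T)$. So the better of $S$ and $S'$ is demanded after the rise. ∎

### 2.2 Fairness and Efficiency Criteria

An *allocation* $A=(A_1,\dots,A_n)$ consists of disjoint bundles, each independent if a constraint is given. Items may remain unallocated.

**Definition 3 (EF1).** $A$ is *$\alpha$-EF1* if for all $i,j$ there is $Z\subseteq A_j$ with $|Z|\le1$ and $v_i(A_i)\ge\alpha\,v_i(A_j\setminus Z)$.

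**Definition 4 (Max-NSW).** Let $NSW(A)=(\prod_i v_i(A_i))^{1/n}$. $A$ is *$\beta$-Max-NSW* if $NSW(A)\ge\beta\,NSW(B)$ for every allocation $B$.

**Definition 5 (PO, fPO).** $A$ is *$\beta$-PO* if no allocation $B$ satisfies $\beta\,v_i(B_i)\ge v_i(A_i)$ for all $i$, with one inequality strict. It is *$\beta$-fPO* if no lottery over allocations does so in expectation. We omit $\beta$ when it equals $1$.

**Observation 1.** *If weights $w_i\ge0$ satisfy $\beta\sum_i w_iv_i(B_i)<\sum_i w_iv_i(A_i)$ for every allocation $B$, then $A$ is $\beta$-fPO.*

### 2.3 Matchings and Prices

Each of our algorithms starts by computing a maximum matching $\mu$ between agents and the items they value positively. Unmatched agents receive nothing.

**Lemma 2.** *If an allocation among the matched agents is $\alpha$-EF1 and gives each of them positive value, then it is $\alpha$-EF1 for all agents.*

*Proof.* By subadditivity, each matched agent $j$ holds an item $g_j$ with $v_j(g_j)>0$. Suppose an unmatched agent $i$ has $v_i(A_j-g_j)>0$. Then she values some $h\in A_j-g_j$ positively. The pairs $(j,g_j)$ and $(i,h)$ form a larger matching, a contradiction. ∎

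If some agent is unmatched, the maximum Nash social welfare is zero. Our proofs of approximate PO exclude even the weak inequalities of Definition 5 for the matched agents, so they also carry over to all agents. If no agent is matched, all values are zero. When describing algorithms, we therefore **assume that $\mu$ matches every agent**.

The next lemma bounds the prices in all three auctions.

**Lemma 3.** *Let $K\ge1$. Suppose that weights $w$, prices $\pi$, an allocation $A$ and an agent $i$ satisfy:*

1. *$w_jv_j(g)\le K(1+\pi_g)$ for all $j$ and $g$;*
2. *$\pi_g\le w_jV$ whenever $g\in A_j$;*
3. *the items of price at least $4$ are all held, by distinct agents other than $i$.*

*Then $w_iV<(5KV)^n$.*

*Proof.* Let $\Lambda=5KV$ and $i_0=i$, and suppose that $w_iV\ge\Lambda^n$. If $k<n$ and $w_{i_k}V\ge\Lambda^{n-k}$, then condition 1 gives
$$\pi_{\mu(i_k)}\ge w_{i_k}/K-1\ge4\Lambda^{n-k-1}\ge 4.$$
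So $\mu(i_k)$ is held by an agent $i_{k+1}\ne i$, and $w_{i_{k+1}}V\ge\Lambda^{n-k-1}$ by condition 2. This defines $i_0,\dots,i_n$.

If $i_k=i_l$ with $1\le k<l$, then condition 3 gives $\mu(i_{k-1})=\mu(i_{l-1})$, so $i_{k-1}=i_{l-1}$. Any repetition therefore leads to a repetition of $i_0$, which is impossible. We have found $n+1$ distinct agents, a contradiction. ∎

## 3 Matroid Constraints

We begin with a negative result for exact PO, and then present the two auctions.

### 3.1 Exact Pareto Optimality

**Theorem 1.** *Fix $\alpha\in(0,1/2]$. For additive valuations, it is NP-hard to find an $\alpha$-EF1 and PO allocation under a partition matroid with two categories of capacity one. This holds even if all item values lie in $\{0,1,t,2t\}$, where $t=\lfloor2/\alpha\rfloor+1$.*

*Proof.* We reduce from three-dimensional matching [16]. We are given sets $X,Y,Z$ of size $r$ and $n$ triples in $X\times Y\times Z$, and must decide whether $r$ of the triples are disjoint. We may assume that each $z\in Z$ lies in $\deg(z)\ge1$ triples. The agents are the triples, and the items are as follows.

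| | Heavy items | Light items |
|---|---|---|
| Category 1 | $a_x$ for each $x\in X$ | $d_\tau$ for each triple $\tau$ |
| Category 2 | $\deg(z)-1$ copies of $c_z$ for each $z\in Z$ | $b_y$ for each $y\in Y$ |

There are exactly $n$ heavy items. Agent $\tau=(x,y,z)$ values $a_x$ and each copy of $c_z$ at $2t$, and every other heavy item at $t$. She values $b_y$ and $d_\tau$ at $1$, and every other light item at $0$.

Let $A$ be $\alpha$-EF1 and PO. If some agent holds two heavy items, then another agent holds none. The latter has value at most $2<\alpha t$, which violates $\alpha$-EF1. So every agent holds at most one heavy item and has value at most $2t+1$. We claim that all values equal $2t+1$ if and only if there are $r$ disjoint triples.

Suppose there are $r$ disjoint triples. Give $\{a_x,b_y\}$ to each of them, and give $d_\tau$ and a copy of $c_z$ to every other triple. Every agent then has value $2t+1$. Since $A$ is PO, the same holds in $A$.

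Conversely, suppose all values in $A$ equal $2t+1$. Then each agent $\tau=(x,y,z)$ holds either $\{a_x,b_y\}$, or $d_\tau$ and a copy of $c_z$. For each $z$, some triple containing $z$ holds no copy of $c_z$, and so holds $\{a_x,b_y\}$. Choosing one such triple for each $z$ gives $r$ disjoint triples. ∎

### 3.2 Half of the Maximum Nash Social Welfare

In this subsection the valuations are submodular and there is no constraint. Matroids will follow from (1).

Each agent has a weight, and acts only while her weighted value is below $1$. She raises her weight until this value reaches $1$ or some item is worth buying at a small markup. She never discards an item.

**Algorithm 1. Auction for submodular valuations**

1. Set $\eta=\varepsilon/5$. Set $\pi_g=\eta/m$ for all $g$, and $A_i=\emptyset$, $w_i=0$ for all $i$.
2. While some agent $i$ has $w_iv_i(A_i)<1$:
   1. Let $t$ be the largest number such that $t\,v_i(A_i)\le1$ and $t\,v_i(g\mid A_i)\le(1+\eta)\pi_g$ for all $g\notin A_i$.
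   2. Set $w_i\leftarrow\max\{w_i,t\}$.
   3. If still $w_iv_i(A_i)<1$, choose $g\notin A_i$ with $w_iv_i(g\mid A_i)\ge(1+\eta)\pi_g$. Move $g$ to $A_i$, taking it from its holder if it has one, and set $\pi_g\leftarrow(1+\eta)\pi_g$.
3. Return $A$.

The number $t$ is finite, because $v_i(A_i)=0$ implies $v_i(\mu(i)\mid A_i)>0$. The item in Step 2.3 exists, because in that case $t\,v_i(A_i)<1$ and the constraint of some item is tight.

**Lemma 4.** *Algorithm 1 runs in polynomial time. At all times, every agent $i$ satisfies:*

*(a) $w_iv_i(T)\le1+(1+\eta)\pi(T)$ for all $T\subseteq M$;*

*(b) $\pi(A_i)\le w_iv_i(A_i)$;*

*(c) if $A_i\neq\emptyset$, then $\pi(A_i-g)<1$ for the most recently bought item $g$ of $A_i$.*

*Proof.* (a) This holds initially and is preserved when prices rise. When $w_i$ is raised to $t$, submodularity gives
$$t\,v_i(T)\le t\,v_i(A_i)+\sum_{g\in T\setminus A_i}t\,v_i(g\mid A_i)\le1+(1+\eta)\pi(T).$$

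(b) For $g\in A_i$, let $E_g$ be the set of items of $A_i$ whose latest purchase precedes that of $g$. Just after $g$ is bought, $\pi_g\le w_iv_i(g\mid E_g)$. While $i$ holds $g$, its price is fixed, $w_i$ can only grow, and $E_g$ can only shrink. By submodularity the inequality persists. Summing it over $g\in A_i$ proves (b).

(c) When $g$ was bought, agent $i$ already held all of $A_i-g$ at the present prices, and her weighted value was below $1$. Now apply (b) at that moment.

Just before agent $i$ buys an item, Lemma 3 applies with $K=2$. Conditions 1 and 2 follow from (a) and (b). For condition 3, an item that has ever been bought is held, no bundle has two items of price at least $1$ by (c), and $\pi(A_i)<1$. The new price is at most $w_iV$, so all prices stay below $(10V)^n$.

Each purchase multiplies a price by $1+\eta$, so there are polynomially many purchases, and all numbers have polynomial length. After an iteration without a purchase, the agent has weighted value $1$ and does not act again until she loses an item. Thus there are polynomially many iterations. ∎

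The following inequality converts such prices into a bound on the Nash social welfare.

**Lemma 5.** *Let $\pi\ge0$ be prices that vanish on the items left unallocated by $A$. Suppose that every nonempty $A_i$ contains an item $g$ with $\pi(A_i-g)\le1$. Then every allocation $B$ satisfies*
$$\prod_i\bigl(1+\pi(B_i)\bigr)\le2^n\prod_i\max\{1,\pi(A_i)\}.$$

*Proof.* Define $f(x)=x/2$ for $0\le x\le1$, and $f(x)=\frac12+\ln\frac{1+x}2$ for $x\ge1$. This function is nonnegative and concave with $f(0)=0$, hence subadditive. Also $\ln\frac{1+x}2\le f(x)-\frac12$ for all $x\ge0$, since $\ln y\le y-1$. Therefore
$$\sum_i\ln\frac{1+\pi(B_i)}2\le\sum_{g\in M}f(\pi_g)-\frac n2 .$$
It remains to prove, for each $i$, that
$$\sum_{g\in A_i}f(\pi_g)\le\frac12+\ln\max\{1,\pi(A_i)\}.\tag{2}$$
This is clear if $A_i$ is empty. Otherwise let $x$ be the price of the distinguished item, and let $r\le1$ be the total price of the others. The left side of (2) is $r/2+f(x)$. We use the bound $\ln z\ge(z-1)/2$ for $z\in[1,2]$.

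*Case 1.* $x\le1$. The left side is $z/2$ with $z=r+x\le2$, and (2) follows.

*Case 2.* $x>1$. Since $(x-1)(1-r)\ge0$, we have $2(r+x)/(1+x)\ge1+r$. Hence
$$\ln(r+x)-\ln\frac{1+x}2\ge\ln(1+r)\ge\frac r2,$$
which is (2). ∎

**Theorem 2.** *For monotone submodular valuations given by value oracles, Algorithm 1 computes in polynomial time an allocation that is $\frac1{2+\varepsilon}$-EF1, $\frac1{2+\varepsilon}$-Max-NSW and $\frac1{2+\varepsilon}$-fPO.*

*Proof.* At termination, reset the prices of the unallocated items to zero. These items were never bought, so their prices totalled at most $\eta$. Put $c=1+2\eta$ and $U_i=w_iv_i(A_i)$. Then $2c<2+\varepsilon$, and Lemma 4 and the stopping rule give
$$w_iv_i(T)\le c\,(1+\pi(T))\ \text{ for all }T,\qquad U_i\ge\max\{1,\pi(A_i)\}.$$

*Fairness.* If $g$ is the most recently bought item of $A_j$, then $w_iv_i(A_j-g)\le2c\le2c\,U_i$.

*Nash social welfare.* By Lemma 5, every allocation $B$ satisfies
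$$\prod_iw_iv_i(B_i)\le c^n\prod_i(1+\pi(B_i))\le(2c)^n\prod_iw_iv_i(A_i).$$
The weights are positive and cancel.

*Pareto optimality.* Every $B$ satisfies $\sum_iw_iv_i(B_i)\le c\,(n+\pi(M))\le2c\sum_iU_i$. Apply Observation 1. ∎

**Corollary 1.** *For additive valuations under a matroid given by an independence oracle, an allocation with the three guarantees of Theorem 2 can be computed in polynomial time.*

*Proof.* Run Algorithm 1 on the valuations $\hat v_i$ of (1). Then replace each bundle by its owner's most valuable independent subset. Each agent keeps her value, and her value for any other bundle does not increase. Since $\hat v_i=v_i$ on independent sets, all three guarantees carry over. ∎

### 3.3 Nearly Exact Pareto Optimality

We now ask for an efficiency factor close to one. We first show that, against lotteries, the fairness factor must then be small.

**Lemma 6.** *For every $\varepsilon\le1/120$, there is an instance with four additive agents and two categories of capacity one in which no $(1-\varepsilon)$-fPO allocation is $\alpha$-EF1 for any $\alpha>40\varepsilon$.*

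*Proof.* Let $t=1/(20\varepsilon)\ge6$; the values below can be scaled to integers. The agents are the pairs $(x,y)\in\{0,1\}^2$. Category 1 contains heavy items $a_0,a_1$ and light items $c_0,c_1$. Category 2 contains heavy items $b_0,b_1$ and light items $d_0,d_1$.

Agent $(x,y)$ values her *preferred* items $a_y$ and $b_x$ at $2t$, and the other heavy items at $t$. She values $c_{x\oplus y}$ and $d_{x\oplus y}$ at $1$, and the other light items at $0$.

Let $A$ be $\alpha$-EF1 with $\alpha>40\varepsilon=2/t$. As in Theorem 1, no agent holds two heavy items, so all values are at most $2t+1$. Suppose they all equal $2t+1$. The holders of $a_0$ and $a_1$ then differ in $y$. They also hold $d_0$ and $d_1$, so they differ in $x\oplus y$, and hence agree in $x$. The other two agents then agree in $x$ as well and need the same item of $\{b_0,b_1\}$, which is impossible. So some agent $j$ has $v_j(A_j)\le2t$.

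We construct two lotteries.

- Choose $X,Y\in\{0,1\}$ uniformly. Agent $(x,y)$ receives $a_y$ if $x=X$, and $c_{x\oplus y}$ otherwise. She also receives $b_x$ if $y=Y$, and $d_{x\oplus y}$ otherwise. Every agent has expected value $2t+1$.
- View each heavy item as an edge between the two agents who prefer it. These edges form a 4-cycle. Choose $i\ne j$ uniformly, direct both paths from $j$ to $i$, and give each item to the head of its edge. Every agent other than $j$ has expected value $8t/3$.

Use the second lottery with probability $1/(4t+2)$ and the first otherwise. Agent $j$ obtains $2t+\frac12$. Every other agent obtains $2t+1+\frac{2t-3}{12t+6}>2t+1+\frac19$. So an agent with value $u$ in $A$ obtains more than $u+\frac19$. Since $\varepsilon(9u+1)\le(18t+10)/(20t)<1$, we have $(1-\varepsilon)(u+\frac19)>u$. Thus $A$ is not $(1-\varepsilon)$-fPO. ∎

For the positive result, let the valuations be gross substitutes and put $\eta=\varepsilon/20$. We run a Kelso–Crawford auction with two changes. An agent stops buying once she has spent $1$. An agent whose weighted value is very small releases her items and enters again with a new weight. Released items keep their prices, so the main task is to show that their total price is small.

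Agent $i$ faces the *personal prices* $q_i(g)=\pi_g$ for $g\in A_i$ and $q_i(g)=(1+\eta)\pi_g$ otherwise. Her *surplus* is
$$s_i=\max_{S\subseteq M}\bigl(w_iv_i(S)-q_i(S)\bigr).$$
She keeps a demanded set $T_i\supseteq A_i$, and her *deficit* is $|T_i\setminus A_i|$. She is *full* if $\pi(A_i)\ge1$. She is *fresh* if she has not been full since her latest entry, or has not yet entered.

**Algorithm 2. Auction with re-entry**

1. Set $\pi_g=\eta^3/m$ for all $g$, and $A_i=T_i=\emptyset$, $w_i=0$ for all $i$.
2. While some agent $e$ has $w_ev_e(A_e)<\eta^2$:
   1. *(Entry.)* Set $A_e=\emptyset$. Choose $w_e$ so that $s_e\in[\eta,2\eta]$, and let $T_e$ be a demanded set.
   2. While some agent is not full and has positive deficit:
      - Choose such an agent $i$, preferring a fresh agent other than $e$.
      - Move an item $g\in T_i\setminus A_i$ to $A_i$, and set $\pi_g\leftarrow(1+\eta)\pi_g$.
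      - Update $T_j$ for every $j\ne i$ by Lemma 1(b).
3. Return $A$.

A purchase leaves the buyer's personal prices unchanged, and raises only the price of $g$ for the others. An entry does not change the personal prices of the others. Hence $T_i\supseteq A_i$ stays demanded.

**Lemma 7.** *Algorithm 2 runs in polynomial time. At all times $s_i\le2\eta$, and statements (b) and (c) of Lemma 4 hold.*

*Proof.* An agent's surplus does not increase between her entries. Statement (b) is Lemma 1(a). Statement (c) holds because full agents do not buy.

Before each purchase, Lemma 3 applies to the buyer with $K=2$. Condition 1 follows from $s_j\le2\eta$, and condition 2 from (b). Condition 3 holds by (c), because the buyer is not full and released items have price below $\eta^2$. By Lemma 1(a), the new price is at most $w_iV$. So prices stay below $(10V)^n$, and there are polynomially many purchases. Every entry is followed by a purchase, since $s_e>0$ forces $T_e\neq\emptyset$.

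Finally, $s_e$ is a nondecreasing $V$-Lipschitz function of $w_e$. It vanishes at $0$ and is at least $w_e-2\max_g\pi_g$. So binary search finds a suitable weight in polynomial time. ∎

A *phase* of an agent is the period between two consecutive entries of that agent. Let $P$ be the final value of $\pi(M)$.

**Lemma 8.** *The total number of phases is at most $5P/\eta$.*

*Proof.* We count two kinds of phases.

*Case 1. The agent is full at some time in the phase.* At that time she holds items of total price at least $1$, all bought during the phase. These purchases raised $\pi(M)$ by at least $\eta/(1+\eta)$. So there are at most $(1+\eta)P/\eta$ such phases.

*Case 2. The agent is fresh throughout the phase.* She starts with surplus at least $\eta$. At the end she is not full and the inner loop has stopped, so her deficit is zero. Her surplus is then at most her weighted value, which is below $\eta^2$. Thus she loses surplus at least $\eta(1-\eta)$. We bound the total surplus lost by fresh agents.

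We claim that, during Step 2.2, the fresh agents other than $e$ have total deficit at most one. This total is zero when the step begins. By Lemma 1(b), a purchase lowers the buyer's deficit by one, raises the previous holder's deficit by at most one, and raises no other deficit. Whenever the total equals one, the agent with that deficit buys next. This proves the claim.

Now consider a purchase of $g$ that raises $\pi(M)$ by $\Delta=\eta\pi_g$. By the claim and the choice of buyer, every fresh agent other than the buyer and $e$ has deficit zero. Unless she holds $g$, her surplus is unchanged. The buyer's surplus is also unchanged. The personal price of $g$ rises by $(2+\eta)\Delta$ for its previous holder, and by at most $(1+\eta)\Delta$ for $e$ if she is not that holder. So the fresh agents together lose at most $(3+2\eta)\Delta$.

Summing over all purchases, there are at most $(3+2\eta)P/(\eta(1-\eta))$ phases of the second kind. Since $\eta\le1/20$, the two bounds add up to at most $5P/\eta$. ∎

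**Theorem 3.** *For monotone gross substitutes valuations given by value oracles, Algorithm 2 computes in polynomial time an allocation that is $\frac{\varepsilon^2}{500}$-EF1 and $(1-\varepsilon)$-fPO.*

*Proof.* At termination, put $U_i=w_iv_i(A_i)\ge\eta^2$ and $W=\sum_iU_i$.

*Fairness.* If $g$ is the most recently bought item of $A_j$, then
$$w_iv_i(A_j-g)\le s_i+(1+\eta)\pi(A_j-g)\le1+3\eta.$$
So $A$ is $\alpha$-EF1 for $\alpha=\eta^2/(1+3\eta)\ge\varepsilon^2/500$.

*Efficiency.* Let $L$ be the total price of the unallocated items. Each such item was never bought, or has kept its price since it was released at the end of a phase. Each release has total price below $\eta^2$. By Lemma 8,
$$L\le\eta^3+\eta^2\cdot5P/\eta\le\eta W+5\eta P.$$
Since $P\le W+L$, it follows that $P\le\frac{1+\eta}{1-5\eta}W\le1.4\,W$.

An agent who is not full has deficit zero, so $s_i+\pi(A_i)=U_i$. A full agent has $U_i\ge\pi(A_i)\ge1$, so $s_i+\pi(A_i)\le(1+2\eta)U_i$. Therefore every allocation $B$ satisfies
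$$\sum_iw_iv_i(B_i)\le\sum_is_i+(1+\eta)P\le(1+2\eta)W+L+\eta P\le(1+12\eta)W<\frac W{1-\varepsilon}.$$
Observation 1 completes the proof. ∎

The argument of Corollary 1 now gives the following.

**Corollary 2.** *For additive valuations under a matroid given by an independence oracle, an $\frac{\varepsilon^2}{500}$-EF1 and $(1-\varepsilon)$-fPO allocation can be computed in polynomial time.*

## 4 Beyond Matroid Constraints

In this section the valuations are additive and $(M,\mathcal F)$ is any independence system. A *$\rho$-oracle* takes nonnegative item weights and returns an independent set with at least $\rho$ times the maximum weight. We may assume $\rho\ge1/m$, since the best singleton achieves this. Some such oracle is necessary, because for a single agent, finding a $\beta$-Max-NSW allocation is exactly the task of a $\beta$-oracle.

### 4.1 Independence System Constraints

The valuations (1) need not be submodular, so the agents now buy whole bundles.

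**Algorithm 3. Auction for independence systems**

1. Set $\pi_g=1/m$ for all $g$, and $A_i=\emptyset$, $w_i=0$ for all $i$.
2. While some agent $i$ has $w_iv_i(A_i)<1$:
   1. Set $A_i=\emptyset$.
   2. For $w=1/V,2/V,4/V,\dots$, run the oracle with weights $v_i$ on the items with $w\,v_i(g)\ge2\pi_g$. Stop when it returns a set $S$ with $w\,v_i(S)\ge4$.
   3. Shrink $S$ to a minimal set with $w\,v_i(S)\ge4$. Move $S$ to $A_i$, set $w_i=w$, and set $\pi_g=w\,v_i(g)$ for all $g\in S$.
3. Return $A$.

**Lemma 9.** *Algorithm 3 runs in polynomial time, and $NSW(A)>\frac\rho{80}NSW(B)$ for every allocation $B$.*

*Proof.* The first trial in Step 2.2 always fails, so the successful trial $w$ follows a failed trial $w/2$. Split any $T\in\mathcal F$ into the items that were eligible in the failed trial and the rest. This gives $\frac w2v_i(T)<4/\rho+2\pi(T)$. Prices only rise, so from then until the agent's next turn,
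$$w_iv_i(T)<8/\rho+4\pi(T)\qquad\text{for all }T\in\mathcal F.\tag{3}$$

We always have $\pi(A_i)=w_iv_i(A_i)$, so each release has total price below $1$. If a purchased set has at least two items, then by minimality each new price is below $4$ and their total is below $8$. Hence every item of price at least $4$ is held, and forms a bundle by itself. Lemma 3 applies before each purchase, with the buyer's new weight and $K=8/\rho$. Every purchase at least doubles a price, so there are polynomially many purchases. Step 2.2 stops once $w\ge\max\{4/\rho,\,2\max_g\pi_g\}$. Thus the running time is polynomial.

Let $\bar\pi_g=\min\{\pi_g,4\}$, and let $Q$ be the final value of $\bar\pi(M)$. A purchase of at least two items raises $\bar\pi(M)$ by at least $2$, so there are at most $Q/2$ such purchases. Only these can lead to a nonempty release, since an agent who bought a single item acts again only after losing it. The unallocated items therefore contribute at most $1+Q/2$ to $Q$, and the allocated items at most $8n$. Hence $Q\le18n$.

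For any allocation $B$, inequality (3) gives
$$w_iv_i(B_i)<\Bigl(\frac8\rho+4\bar\pi(B_i)\Bigr)\prod_{g\in B_i}\frac{\pi_g}{\bar\pi_g}.$$
The items with $\pi_g>\bar\pi_g$ are held by distinct agents, and all weighted values are at least $1$. So $\prod_g\pi_g/\bar\pi_g\le\prod_iw_iv_i(A_i)$. By the AM–GM inequality,
$$\prod_iw_iv_i(B_i)<\Bigl(\frac8\rho+\frac{4Q}n\Bigr)^n\prod_iw_iv_i(A_i)\le\Bigl(\frac{80}\rho\Bigr)^n\prod_iw_iv_i(A_i).\qquad∎$$

Fairness now follows by repeating the splitting step of [26, 27].

**Theorem 4.** *For additive valuations under an independence system with a $\rho$-oracle, an allocation that is $\frac1{4+\varepsilon}$-EF1, $\frac\rho{80}$-Max-NSW and $\frac\rho{80}$-PO can be computed in polynomial time.*

*Proof.* Start from the output of Algorithm 3. Suppose that $v_i(A_j-g)>(4+\varepsilon)v_i(A_i)$ for all $g\in A_j$. List $A_j$ in any order, and let $g$ be the first item at which the prefix reaches half of $v_j(A_j)$. Let $X$ and $Y$ be the sets of items before and after $g$. Each is worth at most $v_j(A_j)/2$ to agent $j$.

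Let agent $i$ replace her bundle by whichever of $X$ and $Y$ she prefers, and let $j$ keep the rest of $A_j$. Both bundles are independent, and the product of the values grows by a factor greater than $1+\varepsilon/4$. This product lies between $1$ and $V^n$, so after polynomially many steps the allocation is $\frac1{4+\varepsilon}$-EF1. The strict inequality of Lemma 9 still holds, and it implies both efficiency guarantees. ∎

### 4.2 $p$-Extendible System Constraints

An independence system is *$p$-extendible* if, whenever $C\subseteq D\in\mathcal F$, $g\notin D$ and $C+g\in\mathcal F$, there is $Y\subseteq D\setminus C$ with $|Y|\le p$ and $(D\setminus Y)+g\in\mathcal F$. In such systems the greedy algorithm is a $1/p$-oracle [28].

**Corollary 3.** *For additive valuations under a $p$-extendible system given by an independence oracle, a $\frac1{4+\varepsilon}$-EF1, $\frac1{80p}$-Max-NSW and $\frac1{80p}$-PO allocation can be computed in polynomial time.*

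## 5 Conclusions and Future Directions

Under matroid constraints, a $1/2$-EF1 and PO allocation always exists for additive valuations, but finding a PO allocation with any constant EF1 guarantee is NP-hard. Approximate efficiency is tractable. Up to $\varepsilon$, one can keep the fairness factor $1/2$ together with half of the maximum Nash social welfare, and this extends to all monotone submodular valuations. One can also reach $(1-\varepsilon)$-fPO with a fairness factor that depends only on $\varepsilon$.

Three questions remain open:

1. The best EF1 factor compatible with $(1-\varepsilon)$-fPO under matroids lies between $\Omega(\varepsilon^2)$ and $O(\varepsilon)$. What is its order?
2. Theorem 1 concerns exact PO, and Lemma 6 concerns lotteries. Can $(1-\varepsilon)$-PO be achieved in polynomial time with an EF1 factor independent of $\varepsilon$?
3. The best polynomial-time ratio for the submodular Nash social welfare lies between $e/(e-1)$ and $2+\varepsilon$, unless P = NP. What is it?
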